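\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\thr}{thr}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\dem}{dem}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Open}{\textsc{Max Open $k$-Influence}}
\newcommand{\Closed}{\textsc{Max Closed $k$-Influence}}
\newcommand{\MCS}{\textsc{Monotone Circuit Satisfiability}}

\title{The Approximability of Maximizing Influence in Regular Graphs:\\ A Transition at Half the Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of choosing $k$ seeds that activate as many vertices as possible in a $d$-regular graph, where a vertex becomes active once $r$ of its neighbors are. For all fixed $d\ge3$ and $2\le r\le d$ we determine, under the assumptions below, how well it can be approximated in polynomial time and in fpt-time with parameter~$k$.
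If $r<d/2$, there is no fpt-time $n^{1-\eps}$-approximation unless $\mathsf{FPT}=\mathsf{W[P]}$.
If $r\le d/2$, there is no polynomial-time $n^{1-\eps}$-approximation unless $\mathsf{P}=\mathsf{NP}$.
If $r>d/2$, the polynomial-time approximation threshold is $d(r-1)/(2r-d)$ when seeds are not counted and $2(r-1)/(2r-d)$ when they are, assuming the Small Set Expansion Hypothesis and $\mathsf{NP}\not\subseteq\mathsf{BPP}$.
The first lower bound stops exactly at $d/2$: on any graph of maximum degree $\Delta$ whose thresholds are at least half the degrees, we solve the problem exactly in $(k\Delta)^{O(k)}n^{O(1)}$ time.
\end{abstract}

\section{Introduction}

Threshold processes are a standard model for the way an opinion, an infection or a fault moves through a network~\cite{KKT,Chen}. In the deterministic version, each vertex $v$ of an undirected graph has a threshold $\thr(v)$. Some vertices, the \emph{seeds}, are active from the start, and any other vertex $v$ joins them as soon as it has $\thr(v)$ active neighbors. One may ask for the fewest seeds that activate the whole graph, which is \emph{minimum target set selection} (MinTSS), or for $k$ seeds that activate as much as possible. The second problem is called \Closed{} if the seeds count towards the objective and \Open{} if they do not.

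Bazgan, Chopin, Nichterlein and Sikora~\cite{BCNS} proved that neither version has an fpt-time $n^{1-\eps}$-approximation with parameter $k$ unless $\mathsf{FPT}=\mathsf{W[2]}$, both for thresholds at most two and for \emph{majority} thresholds, $\thr(v)=\lceil\deg(v)/2\rceil$. Their graphs have unbounded degree. For bounded degree and regular graphs they treated \emph{unanimity} thresholds, $\thr(v)=\deg(v)$. There they obtained a ratio of about $\Delta^2$ for maximum degree $\Delta$, excluded an approximation scheme on cubic graphs unless $\mathsf P=\mathsf{NP}$, and gave an exact algorithm with running time $2^{O(k^2\log(k\Delta))}n$. The later lower bounds for maximization in~\cite{BCNS2}, and in~\cite{MRS} for the closely related \textsc{Densest $k$-Subhypergraph}, again use unbounded degrees.

More is known about MinTSS at bounded degree. It is hard to approximate with thresholds at most two~\cite{Chen}, also on regular graphs~\cite{CFKR}, and it is $\mathsf{NP}$-hard with majority thresholds at maximum degree four~\cite{DKS}. Feige and Kogan~\cite{FK} showed that if all thresholds are at least half the degrees, then a graph that $k$ seeds activate completely has cutwidth at most $k\Delta$. Together with~\cite{BHLN}, this makes MinTSS fixed-parameter tractable in $(k,\Delta)$ for such thresholds. The argument does not apply to maximization, where most of the graph may stay inactive and the cutwidth is unrestricted.

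\paragraph{Our results}
We determine how far the lower bounds and the algorithms of~\cite{BCNS} can be taken on regular graphs. A \emph{$(d,r)$-instance} is a $d$-regular graph with all thresholds equal to $r$, together with a budget $k$. Majority and unanimity thresholds on regular graphs are special cases. The cases $r=1$ and $d\le2$ are easy, and Table~\ref{tab} covers all others.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & & \multicolumn{2}{c|}{poly-time} & fpt-time\\
Threshold & Bounds & \textsc{Open} & \textsc{Closed} & both versions\\
\hline
$2\le r<d/2$ & Upper & $n$ & $n$ & $n$\\
 & Lower & $n^{1-\eps}$ [Th.~\ref{th:below}] & $n^{1-\eps}$ [Th.~\ref{th:below}] & $n^{1-\eps}$ [Th.~\ref{th:below}]\\
\hline
$r=d/2$ & Upper & $n$ & $n$ & exact [Th.~\ref{th:fpt}]\\
 & Lower & $n^{1-\eps}$ [Th.~\ref{th:half}] & $n^{1-\eps}$ [Th.~\ref{th:half}] & \\
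\hline
$d/2<r\le d$ & Upper & $\frac{d(r-1)}{2r-d}+\eps$ [Th.~\ref{th:greedy}] & $\frac{2(r-1)}{2r-d}+\eps$ [Th.~\ref{th:greedy}] & exact [Th.~\ref{th:fpt}]\\
 & Lower & $\frac{d(r-1)}{2r-d}-\eps$ [Th.~\ref{th:sse}] & $\frac{2(r-1)}{2r-d}-\eps$ [Th.~\ref{th:sse}] & \\
\hline
\end{tabular}
\caption{Ratios for $(d,r)$-instances, for fixed $d\ge3$ and $\eps>0$. The bounds $n^{1-\eps}$ assume $\mathsf P\ne\mathsf{NP}$ (poly-time) or $\mathsf{FPT}\neq\mathsf{W[P]}$ (fpt-time). The last line assumes the Small Set Expansion Hypothesis and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. All lower bounds hold on bipartite graphs.}
\label{tab}
\end{table}

Under these assumptions, the results of~\cite{BCNS} change as follows. The hardness for threshold two already holds on $5$-regular graphs. The hardness for majority thresholds survives on $4$-regular graphs in polynomial time, but in fpt-time it fails on every class of bounded degree. For unanimity on $d$-regular graphs the approximation thresholds are $d-1$ (open) and $2-2/d$ (closed), so ``no approximation scheme on cubic graphs'' sharpens to the constants $2$ and $4/3$. Finally, fixed-parameter tractability extends from unanimity down to half the degree and no further. Our exact algorithm does not need regularity, and it lowers the exponent from $O(k^2\log(k\Delta))$ to $O(k\log(k\Delta))$, at the price of a larger polynomial in $n$. It rests on a structural fact (Lemma~\ref{lem:three}): with thresholds at least half the degrees, three cascades that do not reach each other's seeds have no common vertex.

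Section~\ref{sec:prelim} fixes notation and proves a counting lemma. Section~\ref{sec:low} treats $r\le d/2$. Section~\ref{sec:high} contains the exact algorithm and the tight constants for $r>d/2$. Section~\ref{sec:concl} lists open questions.

\section{Preliminaries \& Basic Observations}\label{sec:prelim}

\paragraph{Graph terminology}
Input graphs $G=(V,E)$ are simple and have $n$ vertices. We write $e(X)$ for the number of edges inside $X$, and $e(X,Y)$ for the number of edges between disjoint sets $X$ and $Y$. Thresholds are positive integers.

\paragraph{Problems definition}
The \emph{closure} $\sigma[S]$ consists of the vertices that are eventually active when $S$ is the seed set, and $\sigma(S)=\sigma[S]\setminus S$. A set is \emph{closed} if it equals its closure. Given $G$, $\thr$ and $k$, \Closed{} maximizes $|\sigma[S]|$ and \Open{} maximizes $|\sigma(S)|$, subject to $|S|\le k$. We write $\opt(G,k)$ for the optimum of the closed version.

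With each $S$ we fix an \emph{activation order}. This is a linear order of $\sigma[S]$ that starts with the seeds and in which every other vertex $v$ has at least $\thr(v)$ earlier neighbors.

\paragraph{Parameterized complexity and approximation}
Fpt-time means time $f(k)n^{O(1)}$ for a computable $f$. A $\rho$-approximation returns a solution of value at least $1/\rho$ times the optimum. \MCS{} asks whether a circuit of AND and OR gates has a satisfying assignment with at most $\kappa$ true inputs. It is $\mathsf{NP}$-complete, and $\mathsf{W[P]}$-complete with parameter~$\kappa$~\cite{ADF}.

\paragraph{Small set expansion}
For a $D$-regular graph $F$ on $N$ vertices, let $P=(p_{uv})$ be its adjacency matrix divided by $D$, and let $p(U,W)=\sum_{u\in U,v\in W}p_{uv}$. The \emph{Small Set Expansion Hypothesis} (SSEH) of Raghavendra and Steurer~\cite{RS} states that for every $\eta>0$ there is $\delta>0$ such that, with $s=\delta N$, it is $\mathsf{NP}$-hard to distinguish between the following cases.
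\begin{description}
\item[Yes:] some set $U$ of size $s$ has $p(U,V(F)\setminus U)\le\eta s$.
\item[No:] every set $U$ of size $s$ has $p(U,U)\le\eta s$.
\end{description}

\paragraph{Basic results}
We need a local form of a familiar edge-counting argument (compare~\cite[Lemma~2.1]{FK}).

\begin{lemma}\label{lem:count}
If $A=\sigma[S]$ and $X\subseteq A$, then
\[
\sum_{v\in X\setminus S}\bigl(2\thr(v)-\deg(v)\bigr)+e(X,V\setminus A)\ \le\ e(X,A\setminus X)+\sum_{v\in X\cap S}\deg(v).
\]
\end{lemma}

\begin{proof}
Append $V\setminus A$ to the activation order and direct each edge towards its later end. In-degree minus out-degree is at least $2\thr(v)-\deg(v)$ at a vertex $v\in X\setminus S$, and at least $-\deg(v)$ at a seed. Its sum over $X$ is the number of arcs entering $X$ minus the number leaving $X$, which is at most $e(X,A\setminus X)-e(X,V\setminus A)$.
\end{proof}

\section{Inapproximability up to half the degree}\label{sec:low}

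In this section $r\ge2$, $d\ge2r$, and all thresholds equal $r$. As in~\cite{BCNS}, we attach to a hard instance a long tail that becomes active only in the yes-case. The difficult case is $d=2r$. There the number of edges leaving the active set never grows, so a few seeds cannot drive a large circuit, while a generous budget might activate the tail directly.

We first show that a bound on the maximum degree is enough, using a variant of the regularization in~\cite[Appendix~A]{CFKR}.

\begin{lemma}\label{lem:reg}
Let $c_d=2(1+2d^2)$. From a bipartite graph $G$ of maximum degree at most $d$ one can compute in polynomial time a $d$-regular bipartite graph $G'\supseteq G$ with $|V(G')|\le c_d|V(G)|$ and $\opt(G',k)\le c_d\opt(G,k)$ for all $k$.
\end{lemma}

\begin{proof}
A \emph{plug} is $K_{d,d}$ with one edge $xy$ removed. Attach $d-\deg(v)$ private plugs to each vertex $v$, each by the edge $vx$, and call $v$ their owner. Take two copies of the resulting graph and join each vertex $y$ to its twin. This gives a $d$-regular graph $G'$. It is bipartite, since the copies can be colored oppositely.

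Given at most $k$ seeds $S'$ in $G'$, replace each seed in a plug by the owner. Let $S$ be the resulting set and $A$ its closure in the two disjoint copies of $G$. Then $A$ together with the plugs owned by $S$ contains $S'$. This set is closed in $G'$, because a plug vertex has at most one neighbor outside its plug and $r\ge2$. Its size is at most $(1+2d^2)|A|\le c_d\opt(G,k)$.
\end{proof}

For integers $B\ge r$ and $L\ge2$, the \emph{cylinder} $Z$ has the vertices $(i,x)$ with $0\le i<L$ and $x\in\mathbb Z_B$. The vertex $(i,x)$ lies in \emph{layer} $i$ and is adjacent to $(i+1,x+a)$ for $0\le a<r$. If layer $0$ is active, then all of $Z$ becomes active. Now let $Z$ be an induced subgraph of a larger graph with seed set $S$. An edge $uv$ inside $\sigma[S]$ is \emph{incoming} if $u\notin Z$, $v\in Z$, and $u$ precedes $v$.

\begin{lemma}\label{lem:cyl}
If there are $I$ incoming edges and $r|S\cap Z|+I<rB$, then $|\sigma[S]\cap Z|<2rB^2$.
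\end{lemma}

\begin{proof}
Let $X=\sigma[S]\cap Z$. Counting earlier neighbors gives $e(X)+I\ge r(|X|-|S\cap Z|)$. View $X$ as a subset of the $2r$-regular infinite cylinder with layers $i\in\mathbb Z$. There the number of edges leaving $X$ is $2r|X|-2e(X)<2rB$.

The $rB$ two-way infinite paths $(i,x+ai)_{i\in\mathbb Z}$, for $x\in\mathbb Z_B$ and $0\le a<r$, are edge-disjoint. If $X$ contained a whole layer, each of them would contain two edges leaving $X$. So $X$ contains no whole layer. Two consecutive layers induce a connected graph. Hence, for each layer $i$ that meets $X$, some edge between layers $i$ and $i+1$ leaves $X$. Thus $X$ meets fewer than $2rB$ layers.
\end{proof}

\paragraph{Basic reduction}
The encoding of circuits follows~\cite{Chen,BCNS2}. Let $(C,\kappa)$ be an instance of \MCS{}, where $\kappa\ge1$ is at most the number of inputs. Let $C^*$ be the conjunction of $r+1$ disjoint copies of $C$, and put $q=(r+1)\kappa$. In the yes-case $C^*$ can be satisfied with at most $q$ true inputs. In the no-case it needs more than $q+r$. Using binary trees and gates with one incoming wire, we may assume that every node has at most two incoming wires and at most three wires in total, and that the inputs and the output have at most two wires.

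For an integer $t$, take $t$ disjoint copies of $C^*$. For each input $x$, add a directed path of $t$ new nodes, with a wire from its $j$th node to the $j$th copy of $x$. The first node of this path is the \emph{source} of $x$. Give each of the $t$ outputs one outgoing wire, whose head will lie in the cylinder.

Replace each wire from $g$ to $g'$ by Chen's directed edge gadget, namely a $4$-cycle $abcb'$ with the edges $ga$ and $cg'$. Let $H_t$ be the resulting graph, without the $t$ heads. The edges to these heads are the \emph{output edges}, and their ends in $H_t$ are the \emph{output vertices}. Set $\dem(v)=2$ if $v$ is a vertex $c$ or an AND gate with two incoming wires, and $\dem(v)=1$ otherwise. Each $v\in H_t$ receives $r-\dem(v)$ \emph{supply edges}, whose outer ends are specified later. No other edges leave $H_t$.

Every vertex of $H_t$ then has degree at most $r+2\le2r$. We get a proper $2$-coloring by giving one color to all vertices $a,c$ and the other color to all remaining vertices and the heads.

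\begin{lemma}\label{lem:circuit}
In the yes-case, some set of at most $q$ seeds in $H_t$ activates all output vertices, provided the outer ends of all supply edges become active. In the no-case, a seed set with $s\le q+r$ seeds in $H_t$ activates at most $s$ output vertices, whatever happens outside $H_t$.
\end{lemma}

\begin{proof}
In the yes-case, seed the sources of the true inputs of a satisfying assignment. Each vertex $v$ needs only $\dem(v)$ active neighbors besides its supply. So all true nodes become active, and so do the gadgets on their outgoing wires.

For the no-case, let the \emph{block} of a node $g$ consist of $g$ and the $4$-cycles of its outgoing wires. Call $g$ \emph{reached} if its block contains an active vertex. Suppose $g$ is reached and its block contains no seed. The first active vertex $v$ of the block has at least $\dem(v)$ earlier neighbors outside the block along non-supply edges. This is impossible for $a,b,b'$ and $c$. Hence $v=g$, and at least $\dem(g)$ wires enter $g$ from reached nodes.

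Set an input to true if some block on its path contains a seed. At most $s$ inputs are true, so $C^*$ evaluates to false. By induction along the wires, in a copy of $C^*$ whose blocks contain no seed, only true nodes are reached. The output vertex of such a copy stays inactive, and at most $s$ copies contain a seed.
\end{proof}

\paragraph{Inapproximability results}
The next two proofs differ in how the supply edges are fed.

\begin{theorem}\label{th:below}
Let $2\le r<d/2$ and $\eps>0$. On bipartite $(d,r)$-instances, \Open{} and \Closed{} have no fpt-time $n^{1-\eps}$-approximation unless $\mathsf{FPT}=\mathsf{W[P]}$, and no polynomial-time one unless $\mathsf P=\mathsf{NP}$.
\end{theorem}

\begin{proof}
Put $k=q+r$, $B=k+1$ and $t=rB$. Join $H_t$ to $Z$ so that each vertex of layer $0$ receives $r$ output edges. Add a chain $U_1,U_2,\dots$ of $r$-element sets in which consecutive sets are completely joined, with twice as many sets as there are supply edges. Let the supply edges end at distinct chain vertices of the appropriate color. The resulting graph $G$ is bipartite and has maximum degree at most $2r+1\le d$.

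In the yes-case, $U_1$ and the seeds from Lemma~\ref{lem:circuit} activate the chain, the output vertices, and then all of $Z$. In the no-case, Lemma~\ref{lem:circuit} gives $I\le|S\cap H_t|$ whenever $|S|\le k$. Hence $r|S\cap Z|+I\le rk<rB$, and Lemma~\ref{lem:cyl} applies. The number $m=2rB^2+|V(G)\setminus Z|$ is polynomial in the size of $C$ and independent of $L$, and we have shown that
\begin{equation}\label{eq:gap}
\opt(G,k)\ge BL\ \text{ in the yes-case},\qquad \opt(G,k)\le m\ \text{ in the no-case}.
\end{equation}

Choose $L=(5c_d^2m)^{\lceil1/\eps\rceil}$ and apply Lemma~\ref{lem:reg}. The graph $G'$ has $n$ vertices, where $L\le n\le2c_dBL$. In the yes-case both optima are at least $BL-k\ge n/(4c_d)$. In the no-case both are at most $c_dm$. Since $n^\eps>4c_d^2m$, an $n^{1-\eps}$-approximation separates the cases. The reduction takes polynomial time, and $k$ depends only on $\kappa$ and $r$.
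\end{proof}

For $d=2r$ the chain has no spare edges. Instead we widen the cylinder, so that the budget is needed for its first layer, and draw the supply from the unused edges of that layer. We must then show that nothing is gained by sending activation back the other way.

\begin{theorem}\label{th:half}
Let $r\ge2$ and $\eps>0$. On bipartite $(2r,r)$-instances, \Open{} and \Closed{} have no polynomial-time $n^{1-\eps}$-approximation unless $\mathsf P=\mathsf{NP}$.
\end{theorem}

\begin{proof}
Put $t=r(q+1)$, let $p$ be the number of supply edges of $H_t$, and set $B=q+1+rp$ and $k=B-1$. In layer $0$ of $Z$, let $q+1$ vertices receive $r$ output edges each. Split the other vertices of the layer into $p$ groups of size $r$, one for each supply edge.

For each group $U_0$ add a \emph{valve}. It consists of $r$-element sets $U_1,\dots,U_h$ and a singleton $U_{h+1}=\{y\}$, where $U_i$ is completely joined to $U_{i+1}$ for $0\le i\le h$. The supply edge ends at $y$. Choose $h\in\{2,3\}$ for each valve so that the graph stays bipartite. The resulting graph $G$ has maximum degree $2r$.

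In the yes-case, seed all groups and the sources from Lemma~\ref{lem:circuit}. These at most $k$ seeds activate the valves, the output vertices, the rest of layer $0$, and then all of $Z$.

In the no-case, we claim that $H_t$ and each valve contribute at most $rs$ incoming edges, where $s$ is the number of seeds they contain. For $H_t$ this follows from Lemma~\ref{lem:circuit} if $s\le q$, and from $t\le rs$ otherwise. For a valve it is clear if $s\ge r$, because only $r^2$ edges join $U_1$ to $U_0$.

So consider a valve with $s<r$, and let $s_i=|S\cap U_i|$. The seeds in $U_1$ contribute at most $rs_1$ incoming edges. If no non-seed of $U_1\cup\dots\cup U_h$ becomes active, we are done. Otherwise let $u$ be the first one. Suppose $u\notin U_1$. Then each of its earlier neighbors is a seed of the valve or is $y$. As $s<r$, this forces $u\in U_h$, the vertex $y$ to be a non-seed preceding $u$, and all seeds of the valve to lie in $U_{h-1}$. But then $y$ has no earlier neighbor in $U_h$, and hence at most one earlier neighbor in total, which contradicts $r\ge2$.

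Therefore $u\in U_1$. Its earlier neighbors in $U_2$ are seeds, so at least $r-s_2$ vertices of $U_0$ precede $u$. They precede every active non-seed of $U_1$, each of which thus contributes at most $s_2$ incoming edges. The valve contributes at most $rs_1+rs_2\le rs$, as claimed.

It follows that $r|S\cap Z|+I\le rk<rB$. So \eqref{eq:gap} holds by Lemma~\ref{lem:cyl}, and we choose $L$ and apply Lemma~\ref{lem:reg} as in Theorem~\ref{th:below}.
\end{proof}

\section{Thresholds of at least half the degree}\label{sec:high}

The budget in Theorem~\ref{th:half} grows with the size of the circuit. We first show that the problem is in fact fixed-parameter tractable for these thresholds. We then determine the polynomial-time ratios for $r>d/2$.

\subsection{Bounded degree graphs}

In this subsection $G$ is any graph of maximum degree at most $\Delta$, where $\Delta\ge2$, and $\thr(v)\ge\deg(v)/2$ for all $v$. A few seeds may activate arbitrarily many vertices, so the search in balls of bounded radius used in~\cite{BCNS} is not available. The following lemma replaces it.

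\begin{lemma}\label{lem:three}
Let $A_i=\sigma[S_i]$ for $i=1,2,3$. If $S_i\cap A_j=\emptyset$ for all $i\ne j$, then $A_1\cap A_2\cap A_3=\emptyset$.
\end{lemma}

\begin{proof}
Let $c(v)$ be the number of sets $A_i$ containing $v$, and let $X_i=\{v\in A_i:c(v)\ge2\}$. Since $X_i\cap S_i=\emptyset$, Lemma~\ref{lem:count} gives
\[
\sum_{i=1}^3\bigl(e(X_i,V\setminus A_i)-e(X_i,A_i\setminus X_i)\bigr)\le0 .
\]
Consider an edge $uv$ with $c(u)\ge c(v)$. It is not counted if $c(u)\le1$. Otherwise it is counted positively at least $c(u)-c(v)$ times. It is counted negatively at most once, and only if $c(v)=1$. So its contribution is nonnegative, and it is positive if $c(u)=3>c(v)$. Hence no such edge exists, and $A_1\cap A_2\cap A_3$ is a union of components of $G$. But a component that meets $A_1$ contains a vertex of $S_1$, and this vertex is not in $A_2$.
\end{proof}

The \emph{halo} of a set $A$ consists of the vertices at distance one or two from $A$. If $A$ is the closure of at most $k$ seeds, then Lemma~\ref{lem:count} with $X=A$ gives $e(A,V\setminus A)\le k\Delta$. Its halo therefore has at most $w=k\Delta^2$ vertices.

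A nonempty set is \emph{linked} if it is connected in the graph that joins vertices at distance at most two in $G$. The closure of a linked set is linked. Moreover,
\begin{itemize}
\item[($*$)] a linked set that is at distance at most two from $A$ and is not contained in $A$ meets the halo of $A$.
\end{itemize}

We build closures by merging two at a time, as in the rectangles process of Aizenman and Lebowitz~\cite{AL}, and keep only the maximal ones.

\begin{definition}
The \emph{candidates} of rank $1$ are the singletons. For $2\le j\le k$, a candidate of rank $j$ is a union $C\cup C'$ of two clusters whose ranks sum to $j$, such that $C$ and $C'$ are at distance at most two and neither contains the other. The \emph{clusters} of rank $j$ are the inclusion-maximal sets among the closures of the candidates of rank $j$.
\end{definition}

By induction, candidates and clusters are linked, and each candidate $K$ of rank $j$ contains a set of at most $j$ seeds with closure $\sigma[K]$. Put $\gamma=6kw^2$.

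\begin{lemma}\label{lem:ply}
Every vertex lies in at most $\gamma^{2j-1}$ clusters of rank $j$.
\end{lemma}

\begin{proof}
We use induction on $j$. First, every vertex $v$ lies in at most $Q=kw\gamma^{2j-2}$ candidates of rank $j$. This is clear for $j=1$. For $j\ge2$, such a candidate is $C\cup C'$ with $v\in C$, and $C'$ meets the halo of $C$ by~($*$). If $C$ has rank $a$, there are at most $\gamma^{2a-1}\cdot w\gamma^{2(j-a)-1}$ choices, and we sum over $a$.

Let $A_1,\dots,A_m$ be the clusters of rank $j$ containing $v$, and choose candidates $K_i$ of rank $j$ with $\sigma[K_i]=A_i$. For $i\ne i'$, draw an arc from $i$ to $i'$ if $K_{i'}$ meets $A_i$. By maximality $K_{i'}\not\subseteq A_i$, so in this case $K_{i'}$ meets the halo of $A_i$. All out-degrees are therefore at most $wQ$, and by Tur\'an's theorem there is an independent set of size at least $m/(2wQ+1)$. Lemma~\ref{lem:three} excludes an independent set of size three. Hence $m\le2(2wQ+1)\le6wQ=\gamma^{2j-1}$.
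\end{proof}

A \emph{packing} is a family of pairwise disjoint clusters whose ranks sum to at most $k$. Its value is the size of its union.

\begin{lemma}\label{lem:pack}
The maximum value of a packing is $\opt(G,k)$.
\end{lemma}

\begin{proof}
The seeds of the members of a packing number at most $k$ and activate its union. Conversely, let $|S|\le k$. Some family of clusters of total rank at most $k$ covers $S$, since every vertex lies in a cluster of rank one. Take such a family with the fewest members. No member contains another. No two members are at distance at most two, since their union would be a candidate, and one cluster of the summed rank could replace both. So the family is a packing, and no vertex has neighbors in two members. Its union is therefore closed and contains $\sigma[S]$.
\end{proof}

\begin{theorem}\label{th:fpt}
If $\thr(v)\ge\deg(v)/2$ for all $v$, then \Open{} and \Closed{} can be solved exactly in $(k\Delta)^{O(k)}n^{O(1)}$ time, and in $2^{O(k\log k)}n^{O(1)}$ time on regular graphs of any degree.
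\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ply} there are at most $n\gamma^{2j-1}$ clusters of rank $j$. So all clusters, with their seeds, can be computed rank by rank within the stated time.

We find an optimal packing by branching, starting from $\mathcal F=\emptyset$. Let $M_j=k(w\gamma^{2j-1}+1)+1\le\gamma^{2j}$. For each rank $j$ within the remaining budget, list the $M_j$ largest clusters of rank $j$ that are disjoint from all members of $\mathcal F$, or all of them if there are fewer. Branch on adding one listed cluster to $\mathcal F$, and return the best packing seen. There are $2^k$ sequences of ranks with sum at most $k$, so the search tree has at most $2^k\gamma^{2k}$ nodes.

For correctness, suppose $\mathcal F$ is properly contained in an optimal packing $\mathcal F^*$. We show that some branch is again contained in an optimal packing. Let $C$ be a largest member of $\mathcal F^*\setminus\mathcal F$, and let $j$ be its rank. If $C$ is listed, we are done. Otherwise the list for rank $j$ has $M_j$ clusters, each at least as large as every member of $\mathcal F^*\setminus\mathcal F$. If one of them meets such a member $C'$, then it equals $C'$ or, by~($*$), meets the halo of $C'$. By Lemma~\ref{lem:ply} this accounts for at most $M_j-1$ listed clusters. A remaining one can replace $C$ in $\mathcal F^*$.

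By Lemma~\ref{lem:pack} this solves the closed version. For the open version, solve the closed one for every budget $k'\le k$ and take the best result. Finally, in a regular graph of degree greater than $2k$ no non-seed is ever activated, so there we may assume $\Delta\le2k$.
\end{proof}

\subsection{Regular graphs with thresholds above half the degree}

Let $d\ge3$ and $d/2<r\le d$, and put
\[
\lambda=\frac{d}{2r-d},\qquad
\rho_{\rm o}=\lambda(r-1)=\frac{d(r-1)}{2r-d},\qquad
\rho_{\rm c}=\frac{(1+\lambda)(r-1)}{r}=\frac{2(r-1)}{2r-d}.
\]
In a $(d,r)$-instance, Lemma~\ref{lem:count} with $X=A$ gives
\begin{equation}\label{eq:yield}
|\sigma(S)|\le\lambda|S|.
\end{equation}

\begin{theorem}\label{th:greedy}
Let $d\ge3$, $d/2<r\le d$ and $\eps>0$. On $(d,r)$-instances, \Open{} is $(\rho_{\rm o}+\eps)$-approximable and \Closed{} is $(\rho_{\rm c}+\eps)$-approximable in polynomial time.
\end{theorem}

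\begin{proof}
It suffices to treat each component with each budget, because dynamic programming then finds the best division of the budget. So let $G$ be connected and $k\le n$. If $k$ is below a constant depending on $d$ and $\eps$, try all seed sets.

Otherwise start with one seed. As long as some vertex is inactive and at least $r-1$ seeds remain, pick an inactive vertex with an active neighbor and activate it by seeding at most $r-1$ of its inactive neighbors. At all times $|\sigma(S)|\ge(|S|-1)/(r-1)$.

If the budget runs out, then $|\sigma(S)|\ge k/(r-1)-1$ and $|\sigma[S]|\ge rk/(r-1)-r$. Comparison with~\eqref{eq:yield} gives both ratios. If instead all vertices become active, then $S$ is optimal for the closed version and $|\sigma(S)|\ge(n-1)/r$. By~\eqref{eq:yield} the open optimum is at most $\lambda n/(1+\lambda)=dn/(2r)$. This suffices because $d/2\le\rho_{\rm o}$.
\end{proof}

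We now show that this algorithm is optimal under SSEH. The reduction produces either a graph in which \eqref{eq:yield} is almost attained, or one in which all sets of the relevant size are almost as sparse as forests. It combines random lifts~\cite{AmL} with random degree reduction in the spirit of~\cite{AKS}. We begin with the graph to be lifted.

\begin{lemma}\label{lem:template}
For every $\xi>0$ there are a $d$-regular bipartite graph $T$ and a set $R$ with $\sigma[R]=V(T)$ and $|\sigma(R)|\ge(\lambda-\xi)|R|$.
\end{lemma}

\begin{proof}
For $r=d$ take $K_{d,d}$ and one of its sides. Otherwise let $\alpha=(d-r)/r<1$. Take layers $Y_0=R,Y_1,\dots,Y_{h+1}$ with $|Y_i|=\frac dr\alpha^{i-1}|R|$ for $1\le i\le h$ and $|Y_{h+1}|=\alpha^h|R|$. For $1\le i\le h$, give each vertex of $Y_i$ exactly $r$ neighbors in $Y_{i-1}$ and $d-r$ in $Y_{i+1}$. Give each vertex of $Y_0$ and $Y_{h+1}$ exactly $d$ neighbors in the adjacent layer. The edge counts agree, so these biregular graphs exist when $|R|$ is a large multiple of $r^h$. The layers are activated in order, and $\sum_{i\ge1}\frac dr\alpha^{i-1}=\lambda$. Choose $h$ large.
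\end{proof}

\paragraph{The random lift}
Fix $\xi\in(0,1)$, take $T$ and $R$ from Lemma~\ref{lem:template}, and let $\tau=|V(T)|$. Let $F$ be an instance of small set expansion, with $D,N,P,s,\eta$ as in Section~\ref{sec:prelim}. The constant $\eta<1$ is chosen last. We may assume that $N$ is large and $s\ge2$. Put
\[
M=DN^3,\qquad z=sM,\qquad k=|R|z .
\]

The graph $G$ has vertex set $V(T)\times V(F)\times[M]$. The set $\{(t,u)\}\times[M]$ is the \emph{cloud} $(t,u)$, and its vertices lie \emph{over} $u$. For each edge $tt'$ of $T$, fix a perfect matching between the vertices with first coordinate $t$ and those with first coordinate $t'$ that has exactly $Mp_{uv}$ edges between the clouds $(t,u)$ and $(t',v)$. Permute its endpoints inside each cloud uniformly at random, and add the resulting matching to $G$. All $d\tau N$ permutations are independent. The graph $G$ is always simple, bipartite and $d$-regular.

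For $x$ in cloud $(t,u)$ and $y$ in cloud $(t',v)$, let $\omega(xy)=8p_{uv}/M$ if $tt'\in E(T)$, and $\omega(xy)=0$ otherwise. Then every set $J$ of vertex pairs satisfies
\begin{equation}\label{eq:prob}
\Pr[J\subseteq E(G)]\le\prod_{xy\in J}\omega(xy).
\end{equation}
Indeed, by independence it suffices to consider a matching $J$ that belongs to a single edge $tt'$. Suppose it has $m_{uv}$ pairs between $(t,u)$ and $(t',v)$, and $a_c$ endpoints in cloud $c$. In terms of falling factorials, the probability is $\prod_{u,v}(Mp_{uv})_{m_{uv}}/\prod_c(M)_{a_c}$. Now use $(M)_a\ge(M/\ee)^a$ and $\ee^2<8$.

\begin{lemma}\label{lem:walk}
In the no-case, if $K\ge1$ and $U\subseteq V(F)$ has size at most $Ks$, then $\langle1_U,P^j1_U\rangle\le5K^2\eta^{1/4}s$ for all $j\ge1$.
\end{lemma}

\begin{proof}
The vector $f=P1_U$ has entries in $[0,1]$ that sum to $|U|$. So $W=\{v:f(v)>\sqrt\eta\}$ has at most $Ks/\sqrt\eta$ elements. Split $U$ into at most $4K$ parts and $W$ into at most $4K/\sqrt\eta$ parts, each of size at most $s/2$. Any two parts lie in a common set of size $s$, so $p(U,W)\le16K^2\sqrt\eta\,s$. Hence
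$\|f\|_2^2\le\sqrt\eta\,|U|+p(U,W)\le17K^2\sqrt\eta\,s$.
Since $P$ has operator norm one, $\langle1_U,P^j1_U\rangle\le\sqrt{|U|}\,\|f\|_2$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:sparse}
Fix $C\ge1$, and let $\eta$ be sufficiently small in terms of $d,\tau,C,\xi$. In the no-case, with probability $1-o(1)$ as $N\to\infty$, every $X\subseteq V(G)$ with $|X|\le Cz$ satisfies $e(X)\le|X|+\xi z$.
\end{lemma}

\begin{proof}
Let $\ell=\lceil2dC/\xi\rceil$. Define $\theta\in(0,1)$ by $\theta^{\xi/(8d)}=\ee^{-(4d+1)C-1}$, and put $K=C/\theta$. For a set $X$ and $x\in X$, let $\mu(x)$ be the fraction of the cloud of $x$ that belongs to $X$. Call a graph on $X$ \emph{bad} if it has minimum degree at least two and at least $\xi z/(4d)$ of its vertices $x$ have both degree at least three and $\mu(x)<\theta$. We show that each of the following holds with probability $1-o(1)$.
\begin{enumerate}
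\item[(a)] $G$ has at most $\xi z/4$ cycles of length at most $\ell$.
\item[(b)] For every $U\subseteq V(F)$ with $|U|\le Ks$, at most $\xi z/4$ paths of length between $1$ and $\ell$ have both ends over $U$.
\item[(c)] No set $X$ with $|X|\le Cz$ induces a bad graph.
\end{enumerate}

\emph{Proof of (a).} By~\eqref{eq:prob}, the expected number of cycles of length $j$ is at most $\tau(8d)^j\operatorname{tr}(P^j)\le\tau(8d)^jN=o(z)$. Apply Markov's inequality.

\emph{Proof of (b).} Fix $U$. By~\eqref{eq:prob} and Lemma~\ref{lem:walk}, the expected number of such paths is at most
\[
\sum_{j=1}^{\ell}\tau(8d)^jM\langle1_U,P^j1_U\rangle\le5\ell\tau(8d)^\ell K^2\eta^{1/4}z\le\xi z/8
\]
when $\eta$ is small. A transposition in one permutation replaces at most two edges, so it changes the number of paths by at most a constant depending on $d$ and $\ell$. Expose the $d\tau NM$ entries of the permutations one at a time. By Azuma's inequality, the count exceeds its mean by $\xi z/8$ with probability at most $\exp(-\Omega(z^2/(NM)))\le\exp(-\Omega(N^2))$. There are at most $2^N$ sets $U$.

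\emph{Proof of (c).} Fix the numbers $n_c=|X\cap c|$ for all clouds $c$, with sum $m\le Cz$. They determine $\Pi=\prod_{x\in X}\mu(x)$, and there are $\prod_c\binom M{n_c}\le\ee^m/\Pi$ choices of $X$. For $x,y\in X$ put $\omega'(xy)=\omega(xy)/\sqrt{\mu(x)\mu(y)}$. A bad graph $J$ on $X$ satisfies
\[
\prod_{xy\in J}\omega(xy)=\prod_{x\in X}\mu(x)^{\deg_J(x)/2}\prod_{xy\in J}\omega'(xy)\le\Pi\,\theta^{\xi z/(8d)}\prod_{xy\in J}\omega'(xy).
\]
Summing over unordered pairs of clouds $c=(t,u)$ and $c'=(t',v)$ with $tt'\in E(T)$, we get
\[
\sum_{\{x,y\}\subseteq X}\omega'(xy)=8\sum p_{uv}\sqrt{n_cn_{c'}}\le4\sum p_{uv}(n_c+n_{c'})=4dm .
\]
So the sum of $\prod_{xy\in J}\omega'(xy)$ over all graphs $J$ on $X$ is $\prod_{\{x,y\}\subseteq X}(1+\omega'(xy))\le\ee^{4dm}$. By~\eqref{eq:prob}, the probability that some $X$ with these numbers $n_c$ induces a bad graph is at most $\ee^{(4d+1)Cz}\theta^{\xi z/(8d)}=\ee^{-z}$. There are at most $(M+1)^{\tau N}=\ee^{o(z)}$ choices of the numbers $n_c$.

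\emph{Conclusion.} Assume (a), (b) and (c), and suppose that $X$ is a minimal set with $|X|\le Cz$ and $e(X)>|X|+\xi z$. Then $G[X]$ has minimum degree at least two, and none of its components is a cycle. Call its vertices of degree at least three \emph{branch vertices}, and let $b$ be their number. The edges of $G[X]$ split into \emph{threads}: paths between two branch vertices, or cycles through one, whose other vertices have degree two. There are $b+e(X)-|X|>\xi z$ threads.

Let $U$ be the set of those $u\in V(F)$ over which some cloud contains at least $\theta M$ vertices of $X$. Then $|U|\le Ks$. Since $e(X)\le dCz/2$, at most $\xi z/4$ threads are longer than $\ell$. By (a) and (b), more than $\xi z/4$ threads therefore have an end that is not over $U$. So at least $\xi z/(4d)$ branch vertices $x$ have $\mu(x)<\theta$. This contradicts (c).
\end{proof}

\begin{theorem}\label{th:sse}
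Assume SSEH and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Let $d\ge3$, $d/2<r\le d$ and $\eps>0$. On bipartite $(d,r)$-instances, \Open{} has no polynomial-time $(\rho_{\rm o}-\eps)$-approximation and \Closed{} has no polynomial-time $(\rho_{\rm c}-\eps)$-approximation.
\end{theorem}

\begin{proof}
Construct $(G,k)$ as above. In the yes-case, let $U$ be the non-expanding set, and put $X=V(T)\times U\times[M]$ and $S=R\times U\times[M]$. Then $|S|=k$, and at most $d\tau\eta z$ edges leave $X$. Suppose that $t$ is active in $T$ after $i$ rounds, starting from $R$. By induction on $i$, the set $S$ activates every vertex with first coordinate $t$ whose distance from $V(G)\setminus X$ exceeds $i$. The process in $T$ takes at most $\tau$ rounds, so at most $d^{\tau+1}\tau\eta z$ vertices of $X$ stay inactive. For small $\eta$ this gives
\[
|\sigma(S)|\ge(\lambda-2\xi)k\qquad\text{and}\qquad|\sigma[S]|\ge(1+\lambda-2\xi)k .
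\]

In the no-case, apply Lemma~\ref{lem:sparse} with $C=(1+\lambda)\tau$. By~\eqref{eq:yield}, every $S$ with $|S|\le k$ has $|\sigma[S]|\le Cz$. So with probability $1-o(1)$, all such $S$ satisfy
$r|\sigma(S)|\le e(\sigma[S])\le k+|\sigma(S)|+\xi k$, and hence
\[
|\sigma(S)|\le\frac{1+\xi}{r-1}\,k\qquad\text{and}\qquad|\sigma[S]|\le\frac{r+\xi}{r-1}\,k .
\]

As $\xi\to0$, the two gaps tend to $\rho_{\rm o}$ and $\rho_{\rm c}$. Choose $\xi$ in terms of $d$ and $\eps$, then $T$, and then $\eta$. An approximation as in the statement would now decide the small set expansion problem for this $\eta$ in randomized polynomial time.
\end{proof}

\section{Conclusions}\label{sec:concl}

On regular graphs with a common threshold, half the degree separates the cases of \Open{} and \Closed{} in two ways. Under the assumptions of Table~\ref{tab} and for $r\ge2$, fixed-parameter tractability holds exactly when $r\ge d/2$, and a constant polynomial-time ratio is possible exactly when $r>d/2$.

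We do not know whether the constants in Theorem~\ref{th:sse} follow from $\mathsf P\ne\mathsf{NP}$ alone. It is also open what the best constants are for graphs of bounded degree that are not regular, and whether the running time for regular graphs in Theorem~\ref{th:fpt} can be reduced to $2^{O(k)}n^{O(1)}$.

\end{document}
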